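\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mimp}{\mathrel{-\!*}}
\newcommand{\sept}{\mathrel{-\!\circledast}}
\newcommand{\pt}{\hookrightarrow}
\newcommand{\All}{\mathsf{All}}
\newcommand{\FL}{\mathsf{FL}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\fld}{\mathrm{fld}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ccal}{\mathcal{C}}

\begin{document}

\title{Expressive Completeness and Its Limits for Separation Logic with Infinite Heaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Abstract separation logics admit models with infinite heaps, but the strength of first-order separation logic (SL) in these models has remained unclear. We compare SL, with the magic wand and one record field, to full second-order logic (SO). The comparison is made on infinite domains, at heaps that leave as many locations untouched as the domain has elements. With arbitrary heaps as the semantics, SL expresses every SO property on domains of size at most $\beth_n$, for each fixed $n$, and on all infinite domains if $V=L$. For the acyclic semantics in which all lists are finite, and with no further predicates, we determine exactly the classes of cardinals on which SL expresses SO. Whether it does so on all infinite domains is independent of ZFC. Finally, with no extra set-theoretic hypothesis, validity over infinite domains in either semantics is many-one equivalent to validity in SO.
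\end{abstract}

\section{Introduction}

Separation logic (SL) describes a memory by splitting it and by extending it~\cite{reynolds}. Its standard semantics uses finite heaps, and this rules out a complete proof system: Calcagno et al.\ reduce finite first-order validity to SL with two record fields~\cite{cyo}. The exact strength of the standard semantics was found by Brochenin et al. With the magic wand, one field already gives weak second-order logic~\cite{bdl}, and two quantified variables suffice~\cite{dd}.

H\'ou and Tiu recover completeness by moving to an abstract logic, FOASL, in which concrete models are approximated by theories~\cite{ht}. Two non-standard models in their paper are our starting point. Their Example~1 observes that heaps over the integers may be allowed to be infinite, and their Section~5.4 treats the acyclic heaps of Thakur et al.~\cite{thakur}. The reduction of Calcagno et al.\ rests on finiteness, so one may ask how much a theory has to say once finiteness is dropped. The answer depends on what SL can then express.

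De Boer et al.\ study SL with arbitrary heaps over first-order structures~\cite{bhg}; see also~\cite{hiep}. They express finiteness, countability and uncountability of the domain. They leave open the relationship with full second-order logic (SO), and conjecture that SO is strictly stronger. Kuncak and Rinard obtain SO from a spatial conjunction that splits several arbitrary relations~\cite{kr}, whereas a heap is a single unary function. Nor does the proof for finite heaps carry over. It uses large in-degrees as fresh identifiers, but a domain of size $\aleph_\omega$ offers only countably many in-degrees, and an infinite heap may use them all.

In this paper we compare the two logics on infinite domains and at \emph{roomy} heaps, which leave as many locations untouched as the domain has elements. The empty heap is roomy, so all properties of the underlying structure are covered. We use two semantics. In $\All$, every partial function is a heap. In $\FL$ (finite lists), a heap may be infinite but has no infinite chain of pointers. Let $\nu(\kappa)$ be the number of cardinals up to $\kappa$. Call a class $K$ of infinite cardinals \emph{tame} if there is an $n<\omega$ with $\kappa\le\beth_n(\nu(\kappa))$ for all $\kappa\in K$. We prove the following.
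\begin{itemize}
\item If the domain sizes form a tame class, SL expresses every SO property of roomy heaps. This holds in $\All$ for every signature, and in $\FL$ for the empty signature (Theorem~\ref{thm:tame}). Countable domains and domains of size continuum are included.
\item If $V=L$, the result for $\All$ holds on all infinite domains (Theorem~\ref{thm:L}).
\item For $\FL$, tameness is also necessary (Theorem~\ref{thm:FL}). Hence the statement that $\FL$ expresses SO at the roomy heaps of all infinite domains is independent of ZFC.
\item In ZFC, validity over infinite domains in either semantics is many-one equivalent to SO validity. Over the integers it is equivalent to true second-order arithmetic (Theorem~\ref{thm:val}).
\end{itemize}
Thus no property of countably infinite structures witnesses the conjecture of~\cite{bhg}, and ZFC, if consistent, cannot prove that a property of infinite structures does. We do not settle the conjecture for finite domains or for heaps that are not roomy.

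Comparing in-degrees with the wand, and using them as identifiers, are ideas from~\cite{bdl}. Reading monadic variables as forcing names goes back to Gurevich and Shelah~\cite{gs}; see~\cite{shelah85} for related work on trees. Our inexpressibility proof uses the composition method~\cite{shelah75}, extended to the relinking of infinitely many trees by the wand.

Section~\ref{sec:sl} defines the semantics. Section~\ref{sec:enc} reduces expressive completeness to the existence of a large family of trees that one formula can tell apart. Section~\ref{sec:rulers} constructs such families, and Section~\ref{sec:limit} proves the converse for $\FL$. Section~\ref{sec:val} returns to theories. Two longer verifications are in the appendices.

\section{Separation Logic with Infinite Heaps}
\label{sec:sl}

We work in ZFC. Given a signature $\Sigma$ of constants and predicate symbols $\pi$, the formulae of SL are
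$$A ::= \top^* \mid \bot \mid \pi(\vec t\,) \mid s=t \mid s\mapsto t \mid A\to A \mid A*A \mid A\mimp A \mid \exists x.A .$$
A formula is \emph{pure} if it has no symbol of $\Sigma$. We write $A\sept B$ for $\lnot(A\mimp\lnot B)$, and $s\pt t$ for $(s\mapsto t)*\top$.

Let $\mathcal M$ be a $\Sigma$-structure. Its domain $D$ is always infinite, and $\kappa$ denotes $|D|$. A \emph{heap} is a partial function $h:D\rightharpoonup D$. If $h(u)=v$, then $(u,v)$ is a \emph{cell} with \emph{source} $u$ and \emph{target} $v$, and $u$ is a \emph{child} of $v$. Sources are also called \emph{allocated}. The field $\fld(h)$ consists of the sources and targets. The other elements are \emph{isolated}, and $h$ is \emph{roomy} if $\kappa$ elements are isolated.

An \emph{infinite chain} is a sequence $(d_i)_{i<\omega}$, repetitions allowed, with $h(d_i)=d_{i+1}$ for all $i$ or $h(d_{i+1})=d_i$ for all $i$. The semantics $\All$ uses all heaps. The semantics $\FL$ uses those without infinite chains; its finite heaps are exactly the acyclic ones. In each case $h_1\circ h_2$ is the union, and is defined when the domains are disjoint and the union belongs to the semantics. Both classes are closed under subheaps, so both are separation algebras in the sense of~\cite{ht}. The symbols of $\Sigma$ do not depend on the heap, the first-order connectives are classical, and
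$$\begin{array}{lcl}
h\Vdash\top^* &\text{ iff }& h=\emptyset,\\
h\Vdash a\mapsto b &\text{ iff }& h=\{(a,b)\},\\
h\Vdash A*B &\text{ iff }& h=h_1\circ h_2 \text{ for some } h_1\Vdash A \text{ and } h_2\Vdash B,\\
h\Vdash A\mimp B &\text{ iff }& h\circ g\Vdash B \text{ whenever } g\Vdash A \text{ and } h\circ g \text{ is defined.}
\end{array}$$
These clauses translate SL into SO with a binary symbol $R$ for the heap. We are interested in the converse.

\begin{definition}
A semantics \emph{captures SO} on a class $K$ of infinite cardinals, over $\Sigma$, if for every SO formula $\varphi(\vec x)$ over $\Sigma\cup\{R\}$ there is an SL formula $A(\vec x)$ over $\Sigma$ such that
$$h\Vdash A(\vec a)\quad\text{iff}\quad(\mathcal M,h)\models\varphi(\vec a)$$
for all $\mathcal M$ with $|D|\in K$, all roomy heaps $h$ of the semantics, and all $\vec a$.
\end{definition}

Recall that $\beth_0(\mu)=\mu$ and $\beth_{n+1}(\mu)=2^{\beth_n(\mu)}$. Finite cardinals count towards $\nu$, so $\nu(\aleph_\alpha)=|\alpha|+\aleph_0$.

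\begin{example}\label{ex:tame}
The infinite cardinals up to $\beth_n(\aleph_0)$ form a tame class. So do the cardinals with $\kappa=\aleph_\kappa$, and these are unbounded. The class $\{\aleph_\omega\}$ is tame iff $\aleph_\omega$ is not a strong limit.
\end{example}

We say that $u$ is \emph{below} $v$, written $u\prec v$, if $h^j(u)=v$ for some $j\ge1$; and $u\preceq v$ allows equality. The subheap $h\dn v$ consists of the cells whose sources are below $v$. A \emph{tree} is a heap together with an unallocated \emph{root} that all sources are below. If $v\not\prec v$, then $h\dn v$ with root $v$ is the \emph{subtree at $v$}. A tree without infinite chains has the usual ordinal rank. Let $W_0$ be the one-point tree. For $0<\alpha<\kappa^+$, let $W_\alpha$ be a root with $\kappa$ copies of each $W_\beta$, $\beta<\alpha$, attached. It has rank $\alpha$ and size $\kappa$, and each of its nodes has $0$ or $\kappa$ children.

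\begin{lemma}\label{lem:tools}
In both semantics the following are expressible, by formulae that do not depend on $D$ and are pure if $B$ is.
\begin{enumerate}
\item $u\prec v$.
\item $\f{Del}_\theta B$: $B$ holds after removing the cells $(u,v)$ that satisfy $\theta$, where $\theta$ is a Boolean combination of equations.
\item $\f{Gr}_pB$, for isolated $p$: $B$ holds after adding the cell $(v,p)$ for every unallocated target $v$.
\item $\f{Big}(z)$, for unallocated $z$: $z$ has $\kappa$ children. Also, the heap is roomy.
\item $\f{Card}(x,y)$, for a roomy heap and distinct $x,y$, neither a child of $x$ or $y$: $x$ and $y$ have equally many children.
\item $x\approx y$, for a given pure formula $E(x,y)$: $x\ne y$, neither is below $x$ or $y$, some element lies outside their two subtrees, and $h\dn x\cup h\dn y\Vdash E(x,y)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tools}. The relation $\approx$ is \emph{local}: its truth depends only on $x$, $y$ and $h\dn x\cup h\dn y$. From now on, conditions that are first-order in $\pt$, $\prec$ and $\approx$ are stated in words.

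\section{Encoding Second-order Quantifiers}
\label{sec:enc}

Fix a semantics and a pure formula $E(x,y)$. For trees $U,U'$ of the semantics, of size at most $\kappa$, write $U\approx U'$ if $E$ holds of their roots in a roomy heap consisting of disjoint copies of them. Pure formulae are invariant under permutations of $D$, so the choice of copies does not matter.

\begin{definition}[Ruler]
A \emph{ruler} for $E$ at $\kappa$ is a family of $\kappa^+$ trees $T_\alpha$, each of size at most $\kappa$ and without infinite chains, such that:
\begin{description}
\item[(R1)] $T_\alpha\approx T_\beta$ iff $\alpha=\beta$;
\item[(R2)] for each tree $U$ there are at most $\kappa$ indices $\alpha$ with $U\approx T_\alpha$;
\item[(R3)] no subtree $U$ at a non-root node of $T_\alpha$ satisfies $U\approx T_\alpha$.
\end{description}
\end{definition}

We shall attach these trees to the heap as labels. One further tree, unlike anything already present, marks the additions so that the original heap can be recovered. We use parameters $p,q,q',r_0,\dots,r_m$. An element $v$ is a \emph{marker} if $v\approx q'$ and no $w\prec v$ satisfies $w\approx q'$. An element is \emph{marked} if one of its children is a marker. Consider these conditions:
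\begin{description}
\item[$A_1$:] no parameter is allocated, and every source is below $q$;
\item[$C_1$:] no $v$ satisfies $v\approx q$;
\item[$A_2$:] no parameter is allocated, and every source $u$ satisfies $u\prec q'$, or $u\preceq w$ for some allocated marked $w$;
\item[$C_2$:] no marker is below $q$, and every marker $v\neq q$ satisfies $v\approx q$.
\end{description}
Let $\f{Ext}(B)$ say that there are distinct isolated values of the parameters with
$$\f{Gr}_p\bigl(A_1\sept(C_1\land(A_2\sept(C_2\land B)))\bigr).$$
A witness for this formula at $h$ gives heaps
$$h\subseteq h_0,\qquad h_1=h_0\circ g_1,\qquad G=h_1\circ g_2,$$
where $h_0$ is produced by $\f{Gr}_p$ and $g_i\Vdash A_i$. Let $G^-$ be $G$ without the cells whose target is some $r_i$. Write $[B]$ for $\f{Del}_{v\in\{r_0,\dots,r_m\}}B$. At any heap between $G^-$ and $G$, this formula evaluates $B$ at $G^-$. Finally, put
$$\f{Old}(u,v):= u\pt v\land v\ne p\land u\not\prec q\land u\not\prec q'\land\lnot\exists w.(u\preceq w\land w\text{ is marked}).$$

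\begin{lemma}[Recovery]\label{lem:old}
For every $E$ and every witness as above, $\f{Old}$ defines the graph of $h$ in $G^-$.
\end{lemma}

\begin{proof}
The only possible unallocated target of $h_0$ is $p$. So the sources of $g_1$ are isolated in $h_0$, and $h_1\dn q=g_1$. Likewise the sources of $g_2$ are isolated in $h_1$, as are $q'$ and the $r_i$. Hence $G\dn v=g_2\dn v$ for $v\in\dom(g_2)\cup\{q'\}$. By locality, a source of $g_2$ is a marker, or is marked, in $g_2$ iff it is so in $G$.

Call a cell $(u,v)$ of $g_2$ an \emph{entry} if $v\notin\dom(g_2)\cup\{q'\}$. By $A_2$, the source of an entry is marked. Suppose that $v\notin\dom(g_2)\cup\{q'\}$ and $G\dn v\ne h_1\dn v$. Then $G\dn v$ contains a cell of $g_2$, and the path from that cell to $v$ contains an entry. So a marker lies below $v$.

By $C_2$ it follows that $G\dn q=h_1\dn q$. It also follows that every marker $v\ne q$ of $G$ is a source of $g_2$. Otherwise $G\dn v=h_1\dn v$, since $v\neq q'$ and no marker is below a marker. Then $v\approx q$, which holds in $G$ by $C_2$, holds in $h_1$, against $C_1$.

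Now let $w$ be marked in $G$, with marker child $v$. As $q$ is unallocated, $v\neq q$, so $(v,w)\in g_2$. This cell is not an entry, because $v$ is not marked. Also $w\ne q'$, because $v\approx q'$. Thus $w$ and everything below it are sources of $g_2$.

The cells removed in passing to $G^-$ belong to $g_2$. The $r_i$ are unallocated, so the removal changes $G\dn v$ only when $v$ is some $r_i$, and the marked elements stay the same. Therefore every cell of $h$ satisfies $\f{Old}$. The cells of $h_0\setminus h$ have target $p$, those of $g_1$ are below $q$, and those of $g_2$ are excluded by $A_2$. \qed
\end{proof}

Let $\varphi(\vec x)$ be an SO formula. We may assume that its relation variables $X_1,\dots,X_m$ have a common arity $k\ge1$ and are each bound exactly once. We represent $X_i$ by a set of children of $r_i$, called \emph{switches}. The translation depends on two formulae chosen later: $N(u)$ for the domain, and $S(s,\vec u)$ for ``switch $s$ stands for $\vec u$''. It commutes with Boolean connectives, fixes equations and $\Sigma$-atoms, and satisfies
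\begin{align*}
(Ruv)^\circ&=[\f{Old}(u,v)], &(\exists u.\psi)^\circ&=\exists u.([N(u)]\land\psi^\circ),\\
(X_i\vec u)^\circ&=\exists s.(s\pt r_i\land[S(s,\vec u)]), &(\exists X_i.\psi)^\circ&=(\forall u,v.\,u\pt v\to v=r_i)*\psi^\circ.
\end{align*}
Let $\f{Chk}$ be the conjunction of the following conditions, where $N$ also denotes the set defined by $[N]$:
\begin{enumerate}
\item $N$ contains $\vec x$ and the field of $[\f{Old}]$;
\item $\f{Big}(r_0)$, and $N$ contains all children of $r_0$;
\item for $1\le i\le m$ and $\vec u\in N^k$, some child $s$ of $r_i$ satisfies $\forall\vec v.([S(s,\vec v)]\leftrightarrow\vec v=\vec u)$.
\end{enumerate}
Put $\varphi^\dagger=\f{Ext}(\f{Chk}\land\varphi^\circ)$.

\begin{lemma}[Soundness]\label{lem:sound}
Suppose that $\Sigma$ is empty or that $N$ is $\top$. If $G$ comes from a witness for $\f{Ext}(\f{Chk})$ at $h$ and $\vec a$, then $G\Vdash\varphi^\circ(\vec a)$ iff $(\mathcal M,h)\models\varphi(\vec a)$. In particular $\varphi^\dagger$ implies $\varphi$, whether or not $E$ has a ruler.
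\end{lemma}

\begin{proof}
Let $\psi$ be a subformula of $\varphi$. Let $G^-\subseteq G'\subseteq G$, where $G'$ retains all children of $r_i$ whenever $X_i$ is bound in $\psi$. Interpret each free $X_i$ as the set of tuples in $N^k$ for which some child of $r_i$ in $G'$ stands. By induction on $\psi$, for first-order values in $N$, we have $G'\Vdash\psi^\circ$ iff $\psi$ holds over the domain $N$ with $R=h$. The case of $R$ is Lemma~\ref{lem:old}. For $\exists X_i$, condition~3 shows that every subset of $N^k$ is obtained by deleting children of $r_i$.

If $N=D$ we are done. Otherwise $\Sigma$ is empty. The $\kappa$ children of $r_0$ lie in $N$ and are isolated in $h$, so $(N,h,\vec a)\cong(D,h,\vec a)$. \qed
\end{proof}

It remains to supply a witness. For the empty signature we choose
\begin{align*}
\f{Lab}(w,u)&:=\exists t.(w\pt t\land t\pt u\land t\text{ is marked}\land w\text{ is not a marker}),\\
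\f{Names}(v,u)&:=\exists w.(\f{Lab}(w,u)\land v\approx w),\qquad N(u):=\exists w.\f{Lab}(w,u).
\end{align*}
Let $S(s,\vec u)$ say that, for $1\le j\le k$, the number of children $v$ of $s$ with $\f{Names}(v,u_j)$ is less than $2^{k+1}$ and has $2^j$ in its binary expansion.

\begin{lemma}\label{lem:exists}
If $E$ has a ruler at $\kappa$, then with these choices $\f{Ext}(\f{Chk})$ holds at every roomy heap $h$ and every $\vec a$.
\end{lemma}

\begin{proof}
We take the parameters and all new nodes from the isolated elements other than $\vec a$, and leave $\kappa$ of these unused. Let $Z$ be a set of $\kappa$ new nodes, and let $N_0=\fld(h)\cup\{\vec a\}\cup Z$. Assign distinct indices $\alpha(d)$ to the elements $d\in N_0$. There are at most $\kappa$ subtrees $U$ of $h_0$ and of the trees $T_{\alpha(d)}$. By (R2), some member $T_\star$ of the ruler has $U\not\approx T_\star$ for all of them.

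Let $g_1$ be a copy of $T_\star$ with root $q$. Let $g_2$ consist of:
\begin{itemize}
\item a copy of $T_\star$ with root $q'$;
\item for $z\in Z$, the cell $(z,r_0)$ and a copy of $T_\star$ attached to $z$;
\item for $d\in N_0$, a new child of $d$, its \emph{tag}, with copies of $T_\star$ and $T_{\alpha(d)}$ attached;
\item for $1\le i\le m$ and $\vec d\in N_0^k$, a new child of $r_i$, with one copy of $T_\star$ and $2^j$ copies of $T_{\alpha(d_j)}$, for each $j$, attached.
\end{itemize}
Here attaching a tree to a node means making its root a child of that node. No infinite chain is created if $h$ has none.

By (R1) and (R3), the roots of the copies of $T_\star$, except $q'$, are markers. There are no others. Indeed, every other element except $q'$ either has such a root below it, or is a non-root node of a copy of $T_\star$, or has a subtree excluded by the choice of $T_\star$. This gives $A_1$, $C_1$, $A_2$ and $C_2$.

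In $G^-$ the allocated marked elements are exactly the tags. So $N$ defines $N_0$, and $\f{Lab}(w,d)$ picks the copy of $T_{\alpha(d)}$ at the tag of $d$. By (R1), the switch for $\vec d$ has $\sum_{j:d_j=u}2^j$ children that name $u$. It therefore stands for $\vec d$ alone, and $\f{Chk}$ holds. \qed
\end{proof}

We shall also need the finite case, which is essentially the theorem of~\cite{bdl}.

\begin{lemma}\label{lem:finite}
For every SO formula $\varphi$ over $\{R\}$, some pure formula holds at a finite heap $h$ and a non-empty tuple $\vec a$ iff $(\fld(h)\cup\{\vec a\},h)\models\varphi(\vec a)$.
\end{lemma}

\begin{proof}
Take $E=\f{Card}$. Drop condition~2 of $\f{Chk}$, and require in condition~1 that $N$ have no further elements. The first paragraph of the proof of Lemma~\ref{lem:sound} applies. In the proof of Lemma~\ref{lem:exists}, take $Z=\emptyset$. Use finite stars of distinct sizes as labels, and let $T_\star$ be a star whose root has more children than any node of $h_0$ or of a label. \qed
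\end{proof}

With a non-empty signature the new nodes are no longer interchangeable, so they need labels too. This leads to infinite chains, which $\All$ permits. The next lemma is proved in Appendix~\ref{app:sig}.

\begin{lemma}\label{lem:sig}
If $\All$ captures SO on $K$ over the empty signature, then it does so over every signature.
\end{lemma}

Lemmas~\ref{lem:sound}, \ref{lem:exists} and~\ref{lem:sig} give the following.

\begin{theorem}\label{thm:ruler}
Suppose that one formula $E$ has a ruler at every $\kappa\in K$ in a given semantics. Then that semantics captures SO on $K$ over the empty signature, and over every signature if it is $\All$.
\end{theorem}

\section{Ruler Construction}
\label{sec:rulers}

\subsection{Tame classes}

The $0$-\emph{profile} of a node is its number of children. Its $(j+1)$-profile is the set of $j$-profiles of its children. Put $E_0=\f{Card}$ and
$$E_{j+1}(x,y):=(\forall x'\pt x.\,\exists y'\pt y.\,E_j(x',y'))\land(\forall y'\pt y.\,\exists x'\pt x.\,E_j(x',y')).$$
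For nodes of two disjoint trees in a roomy heap, $E_j$ expresses equality of $j$-profiles.

\begin{theorem}\label{thm:tame}
Let $K$ be tame. Then $\All$ captures SO on $K$ over every signature, and $\FL$ captures SO on $K$ over the empty signature.
\end{theorem}

\begin{proof}
Let $n$ witness tameness, and let $\kappa\in K$. We claim that for each $j$ there are $\min(\kappa,\beth_j(\nu(\kappa)))$ trees of rank $j+1$ and size at most $\kappa$ whose roots have distinct $j$-profiles. For $j=0$ take stars. Given $\lambda\le\kappa$ such trees, attach any non-empty subfamily to a new root. This gives $2^\lambda$ trees of rank $j+2$ and size at most $\kappa$ with distinct $(j+1)$-profiles, and proves the claim.

For $j=n$ we have $\kappa$ trees, and one more step gives $2^\kappa\ge\kappa^+$ trees of rank $n+2$. Any $\kappa^+$ of them form a ruler for $E_{n+1}$. Conditions (R1) and (R2) are immediate. For (R3), the $(n+1)$-profile of a node determines whether some node lies $n+2$ steps below it. Now apply Theorem~\ref{thm:ruler}. \qed
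\end{proof}

\subsection{All cardinals, assuming $V=L$}

In this subsection the semantics is $\All$. To compare two trees of large rank, we link many copies of them into a tree without leaves, and compare their ranks along a generic branch. For standard facts about forcing and $L$ see~\cite{jech}.

Regard a tree $\Tcal$ without leaves as a forcing notion, with lower nodes stronger. Write $|t|$ for the depth of a node $t$, and $\tau=(\tau_i)_{i<\omega}$ for the generic branch, where $|\tau_i|=i$. In $V[\tau]$ put
$$X^\tau=\{i:\tau_i\in X\},\qquad \Ccal=\{X^\tau: X\subseteq\Tcal,\ X\in V\}.$$
Let $P$ be the set of $i$ such that $\tau_i$ has two or three children, and $Q$ the set of $i$ such that it has four or five. Let $HC$ be the hereditarily countable sets of $V[\tau]$.

\begin{lemma}\label{lem:force}
For every first-order sentence $\Theta$ about $(HC,\in,\Ccal,P,Q)$ there is a pure formula $\Theta^\sharp(r)$ with the following property. At a roomy heap that is a tree without leaves and with root $r$, it holds iff $r$ forces $\Theta$.
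\end{lemma}

\begin{proof}
First, $|u|+|v|=|w|$ and $|u|\cdot|v|=|w|$ are expressible. Use $*$ to pass to a subheap in which $u,v,w\preceq r$ and every source $s$ satisfies $u\preceq s$, $v\preceq s$ or $w\preceq s$. This subheap is the union of three finite paths, and Lemma~\ref{lem:finite} applies.

Second, we can quantify over sets of nodes. Let the set variables be $Y_0,\dots,Y_l$, each bound once. To choose $Y_i$, add $2^i$ new leaves to each of its members. Formally, we add a heap in which $r$ is not a source, no target is a source, and each target has exactly $2^i$ children. We require that the result be roomy and that each of its targets have a grandchild. The new sources were isolated, so the last requirement forces the new targets to be nodes of $\Tcal$. Throughout, the nodes of $\Tcal$ are exactly the targets, and $t\in Y_i$ iff the number of childless children of $t$ has $2^i$ in its binary expansion.

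Third, represent a number by any node of that depth, and $X^\tau$ by $X$. Forcing for the structure $(\omega,\Ccal,+,\cdot,\in,P,Q)$ is then expressible, by induction on formulae. A node $t$ forces $n\in X^\tau$ iff $X$ contains every node of depth $n$ comparable with $t$. It forces $\lnot\psi$ iff no $t'\preceq t$ forces $\psi$. Forcing commutes with conjunction and with both universal quantifiers.

Finally, let $\dot a$ name a subset of $\omega$. Fix a recursive pairing function, and let $X$ consist of the nodes that, for some $n$ and $i$, have depth $\langle n,i\rangle$ and force $n\in\dot a$. Then $a=\{n:\exists i.\,\langle n,i\rangle\in X^\tau\}$. So the structure above interprets the full second-order arithmetic of $V[\tau]$, with $\Ccal$, $P$ and $Q$. This in turn interprets $HC$ by the usual coding. Both interpretations are independent of $\Tcal$. \qed
\end{proof}

In $V[\tau]$, call $z:\omega\to\omega_1$ \emph{timely} if for every countable ordinal $\eta>0$ there is a surjection $e:\omega\to\eta$ such that
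\begin{equation}\label{eq:timely}
\{\,i:(z{\restriction}(i+1),\,e{\restriction}(i+1))\in F\,\}\in\Ccal\qquad\text{for all }F\in L_{\omega_1}.
\end{equation}
This is a first-order property over $(HC,\in,\Ccal)$.

\begin{lemma}\label{lem:timely}
Assume $V=L$. Suppose that $|\Tcal|=\kappa$ and that the nodes with $\kappa$ children are dense. Then $\omega_1^{V[\tau]}=\kappa^+$, and $z$ is timely iff there is an $f:\Tcal\to\kappa^+$ in $V$ with $z(i)=f(\tau_i)$ for all $i$.
\end{lemma}

\begin{proof}
For $0<\eta<\kappa^+$, choose $c:\Tcal\to\eta$ in $V$ which maps the children of each node with $\kappa$ children onto $\eta$. By genericity, $e(i)=c(\tau_i)$ is onto $\eta$. Since $|\Tcal|=\kappa$, we get $\omega_1^{V[\tau]}=\kappa^+$. If $z(i)=f(\tau_i)$, then the pair in~\eqref{eq:timely} is the value at $\tau_i$ of a function in $V$. So \eqref{eq:timely} holds for this $e$.

Conversely, let $z$ be timely. Let a node $t$ on $\tau$ force that $\dot z:\omega\to\kappa^+$ and that $\dot e$ is a witness for $\eta=\kappa$. Call $u\preceq t$ \emph{open} if it does not decide the pair $(\dot z{\restriction}(|u|+1),\dot e{\restriction}(|u|+1))$. We show that the open nodes are not dense below any $t'\preceq t$.

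Suppose they are, and list the nodes $s\preceq t'$ as $(s_\xi)_{\xi<\kappa}$. We recursively choose an open $u_\xi\preceq s_\xi$ and two distinct values $w_\xi,w'_\xi$ of its pair, each forced by some extension of $u_\xi$. At stage $\xi$, fewer than $\kappa$ ordinals occur in the earlier values. Pick $\delta<\kappa$ not among them. Extend $s_\xi$ to a node that forces $\dot e(n)=\delta$ for some $n$ not exceeding its depth, and extend further to an open node $u_\xi$. Both $w_\xi$ and $w'_\xi$ contain $\delta$, so they differ from all earlier values.

The set $F=\{w_\xi:\xi<\kappa\}$ therefore contains no $w'_\xi$. It is hereditarily of size at most $\kappa$, so $F\in L_{\kappa^+}$, because $V=L$. Hence some $s_\xi$ forces the set in~\eqref{eq:timely} to equal $X^\tau$, for a particular $X\in V$. Now $u_\xi$ decides whether $|u_\xi|\in X^\tau$, but it does not decide whether its pair is in $F$. This is a contradiction.

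By genericity, some $s\preceq t$ on $\tau$ has no open node $u\preceq s$. For $u\preceq s$, let $f(u)$ be the value that $u$ forces for $\dot z(|u|)$. Give the finitely many ancestors of $s$ the corresponding values of $z$, and put $f=0$ elsewhere. \qed
\end{proof}

Call $i$ a \emph{$P$-step} if $i+1\notin P\cup Q$ and the largest element of $P\cup Q$ up to $i$ exists and lies in $P$. A countable ordinal $\gamma$ is a \emph{$P$-bound} if some timely $z:\omega\to\gamma$ has $z(i+1)<z(i)$ for all but finitely many $P$-steps $i$. Define $Q$-bounds in the same way. Let $\Theta$ say that $P$ and $Q$ are infinite, and that the least $P$-bound and the least $Q$-bound exist and are equal.

\begin{theorem}\label{thm:L}
If $V=L$, then $\All$ captures SO on the class of all infinite cardinals, over every signature.
\end{theorem}

\begin{proof}
A \emph{matching} is an injective heap in which no target is a source. Let $\f{Mat}$ express this, and put
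$$E(x,y):=\f{Wh}*\bigl(\f{Wh}\land\f{Fmt}\land\f{Del}_{v\in\{x,y\}}(\f{Mat}\sept\exists r.(\f{Tree}(r)\land\Theta^\sharp(r)))\bigr).$$
Here $\f{Wh}$ says that every target is allocated or is $x$ or $y$. The formula $\f{Fmt}$ says that children of $x$ have exactly two children, children of $y$ exactly four, and all other sources none or at least six. The formula $\f{Tree}(r)$ says that the heap is roomy and is a tree without leaves and with root $r$.

Evaluate $E$ on two disjoint trees with roots $x$ and $y$. By $\f{Wh}$, the split keeps each subtree at a child of $x$ or $y$ whole. Call the retained subtrees $P$-\emph{pieces} and $Q$-\emph{pieces} respectively. Since the final tree $\Tcal$ has no leaves, the sources of the matching are roots of pieces. Each node gains at most one child. So in $\Tcal$ the roots of $P$-pieces are exactly the nodes with two or three children, and the roots of $Q$-pieces those with four or five. Thus $i$ is a $P$-step iff $\tau_i$ and $\tau_{i+1}$ lie in the same $P$-piece, and likewise for $Q$.

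For $0<\alpha<\kappa^+$, let $B^j_\alpha$ be a root with $j$ copies of $W_\alpha$ attached. Let $T_\alpha$ be a root with $\kappa$ copies each of $B^2_\alpha$ and $B^4_\alpha$ attached. These copies have rank $\alpha+1$.

Suppose that the tree at $y$ is $T_\alpha$ and that $P$ and $Q$ are forced to be infinite. Then there are $Q$-pieces below every node, so Lemma~\ref{lem:timely} applies. We claim that, for $\gamma<\kappa^+$,
\begin{quote}
$\gamma$ is a $P$-bound iff, for some $n$, every $P$-piece with root below $\tau_n$ is well-founded of rank less than $\gamma$.
\end{quote}
Given such an $n$, let $f$ be the rank function on each of those pieces and $0$ elsewhere. The sequence $f(\tau_i)$ shows that $\gamma$ is a $P$-bound. Conversely, a witness has the form $f(\tau_i)$ with $f\in V$. Some $\tau_n$ forces that all its values are less than $\gamma$ and that it decreases at every $P$-step $i\ge n$. Every node below $\tau_n$ is an extension of this condition. So on each $P$-piece with root below $\tau_n$, the function $f$ is less than $\gamma$ and decreases from parent to child. This proves the claim, and the same holds for $Q$.

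In particular the least $Q$-bound is $\alpha+2$. If $U\approx T_\alpha$, then the least $P$-bound is also $\alpha+2$, so some $P$-piece has rank exactly $\alpha+1$. Thus the root of $U$ has a child whose subtree has rank $\alpha+1$. This gives (R2), (R3), and one direction of (R1).

For $T_\alpha\approx T_\alpha$, retain the copies of $B^2_\alpha$ under $x$ and those of $B^4_\alpha$ under $y$. Start with one piece, and in $\omega$ rounds attach to every leaf a piece of the other kind. This takes $\kappa$ pieces of each kind, so we can use them all. Every branch meets both kinds infinitely often, and by the claim both least bounds are $\alpha+2$. Hence $(T_\alpha)$ is a ruler. As $E$ does not depend on $\kappa$, Theorem~\ref{thm:ruler} applies. \qed
\end{proof}

\section{The Limit for Acyclic Heaps}
\label{sec:limit}

In this section the semantics is $\FL$. A \emph{forest} is a set of at most $\kappa$ nodes with a heap on it that has no infinite chain. Its unallocated nodes are its \emph{roots}, and the subtrees at the roots are its \emph{components}. The components partition the nodes, and the child relation is well-founded.

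Let $\mu\ge\nu(\kappa)$, and consider forests coloured from a fixed set of at most $\mu$ colours. The \emph{local type} of a node records its colour, whether it is a root, and its number of children of each colour. A \emph{likeness} between two forests is a bijection that preserves local types and maps components onto components. It need not preserve cells.

\begin{definition}
Two coloured forests satisfy $F\equiv_\mu F'$ if every additional colouring of one by $\mu$ colours can be answered by an additional colouring of the other, so that there is a likeness for the combined colourings.
\end{definition}

This is an equivalence relation, and it becomes finer as $\mu$ grows.

\begin{lemma}\label{lem:types}
\begin{enumerate}
\item The relation $\equiv_\mu$ has at most $\beth_4(\mu)$ classes.
\item The class of a forest is determined by its number of components in each class. The class of a tree is determined by the colour of its root and the number of subtrees at children of the root in each class.
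\item Colour each node $v$ of $F$ additionally by the class $e(v)$ of its subtree. Let $\sigma:F\to F'$ be a bijection, and colour $F'$ additionally by $e\circ\sigma^{-1}$. If $\sigma$ preserves local types for the combined colourings, then $F\equiv_\mu F'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each count takes one of $\nu(\kappa)\le\mu$ values. So there are at most $2^\mu$ local types, and at most $\beth_2(\mu)$ ways to count them in a component. Hence there are at most $\beth_3(\mu)$ forests up to likeness. An $\equiv_\mu$-class is determined by a set of these.

(2) Pair off equivalent components or subtrees, and answer a colouring separately in each pair. The resulting likenesses send roots to roots, so their union is as required. In the case of trees, also pair the two roots and give them the same additional colour.

(3) By well-founded induction in $F'$ and by (2), the subtree at $\sigma(v)$ has class $e(v)$. Since $\sigma$ matches the roots, (2) gives $F\equiv_\mu F'$. \qed
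\end{proof}

We call $e$ the \emph{certificate} of $F$. Regard $(h,\vec a)$ as a forest on $D$ in which $v$ has colour $\{i:a_i=v\}$. Put $\mu_n=\beth_n(\nu(\kappa))$.

\begin{lemma}\label{lem:inv}
For every pure formula $A$ there is an $n$, independent of $D$, such that $(h,\vec a)\equiv_{\mu_n}(h',\vec a')$ implies that $h\Vdash A(\vec a)$ iff $h'\Vdash A(\vec a')$.
\end{lemma}

\begin{proof}
We use induction on $A$, with $\sept$ in place of $\mimp$. Atomic formulae are determined by the numbers of nodes of each local type, and the Boolean cases are immediate. In the other cases, let $n$ serve for the immediate subformulae. We show that $n+4$ serves for $A$. Certificates are taken for $\equiv_{\mu_n}$, so they use at most $\mu_{n+4}$ colours. In each case we colour $(h,\vec a)$ and obtain a likeness $\sigma$ to $(h',\vec a')$. It satisfies $\sigma(\vec a)=\vec a'$. By symmetry it suffices to transfer a witness from $h$ to $h'$.

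For $\exists y.B$ with witness $b$, use a colouring that singles out $b$ and records the certificate of $(h,\vec a,b)$. Lemma~\ref{lem:types}(3) gives $(h,\vec a,b)\equiv_{\mu_n}(h',\vec a',\sigma(b))$.

For $B*C$ with witness $h=h_1\circ h_2$, record at each node which part allocates it, if any, and the certificates of both $(h_i,\vec a)$. Let $h'_i$ be the restriction of $h'$ to $\sigma(\dom(h_i))$. A local type in $h_i$ can be read from the local type in $h$ under this colouring. So $(h_i,\vec a)\equiv_{\mu_n}(h_i',\vec a')$, by Lemma~\ref{lem:types}(3).

For $B\sept C$ with witness $g$, use the certificate of $(h\circ g,\vec a)$. Put $g'=\sigma g\sigma^{-1}$. Then $g'\Vdash B(\vec a')$ by isomorphism, and the sources of $g'$ are roots of $h'$.

We check that $h'\cup g'$ has no infinite chain. Such a chain would use cells of $g'$ infinitely often. If $(u,v)$ and $(u^+,v^+)$ are successive such cells in the direction of the pointers, then $u^+$ is the root of the $h'$-component of $v$. The map $\sigma^{-1}$ preserves roots and components. So the corresponding cells of $g$ are joined by paths in $h$ into an infinite chain of $h\circ g$, which is impossible.

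Thus $h'\circ g'$ is defined. The map $\sigma$ preserves the numbers of children of each colour contributed by $h$ and by $g$, and it preserves the roots of the union. Lemma~\ref{lem:types}(3) gives $(h\circ g,\vec a)\equiv_{\mu_n}(h'\circ g',\vec a')$. \qed
\end{proof}

\begin{theorem}\label{thm:FL}
$\FL$ captures SO on $K$ over the empty signature iff $K$ is tame.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:tame}. For the other, let $A(x,y)$ express that the subtrees at $x$ and $y$ are isomorphic, and take $n$ from Lemma~\ref{lem:inv}. Suppose that $\kappa\in K$ and $\kappa>\mu_{n+4}$. Give the roots of the trees $W_\alpha$, $\alpha<\kappa$, the colour of $y$. By Lemma~\ref{lem:types}(1), $W_\alpha\equiv_{\mu_n}W_\beta$ for some $\alpha\ne\beta$.

Take two roomy heaps, each consisting of two disjoint trees. Both have $W_\alpha$ at $x$; at $y$, one has $W_\alpha$ and the other $W_\beta$. They are equivalent by Lemma~\ref{lem:types}(2), yet $A$ distinguishes them. Hence $\kappa\le\beth_{n+4}(\nu(\kappa))$ for all $\kappa\in K$. \qed
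\end{proof}

\begin{corollary}
Over the empty signature, $\FL$ captures SO on $\{\aleph_\omega\}$ iff $\aleph_\omega$ is not a strong limit. If ZFC is consistent, it neither proves nor refutes that $\FL$ captures SO on the class of all infinite cardinals.
\end{corollary}

\begin{proof}
The first statement follows from Example~\ref{ex:tame}, and shows that capture fails under GCH. By Easton's theorem~\cite{easton}, it is consistent that $2^\lambda=\aleph_{\lambda^+}$ for all regular $\lambda$. In that case, for every $\kappa$ and $\nu=\nu(\kappa)$, we have $\kappa<\aleph_{\nu^+}\le2^{\nu^+}\le\beth_2(\nu)$. So the class of all infinite cardinals is tame. \qed
\end{proof}

Since $V=L$ implies GCH, the infinite chains in the proof of Theorem~\ref{thm:L} cannot be avoided.

\section{Theories for Infinite Heaps}
\label{sec:val}

A sentence is \emph{valid} over a domain if it holds at every heap of the semantics, roomy or not. The next result needs no hypothesis beyond ZFC.

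\begin{theorem}\label{thm:val}
In each of $\All$ and $\FL$:
\begin{enumerate}
\item the set of pure sentences valid over all infinite domains is many-one equivalent to the set of valid SO sentences;
\item the set of pure sentences valid over the integers is many-one equivalent to true second-order arithmetic.
\end{enumerate}
\end{theorem}

\begin{proof}
The semantic clauses give the reductions from SL. For the converse in (1), let $\psi$ be an SO sentence. By quantifying its non-logical symbols universally, we may assume that it has none. Let $\varphi$ say that $\psi$ fails on some non-empty subset of the domain. Form $\varphi^\dagger$ using the formula $E_1$. By the proof of Theorem~\ref{thm:tame}, $E_1$ has a ruler whenever $\nu(\kappa)=\kappa$.

If $\psi$ is valid, then $\lnot\varphi^\dagger$ is valid over every infinite domain, by Lemma~\ref{lem:sound}. If $\psi$ fails in size $\lambda$, choose $\kappa=\aleph_\kappa\ge\lambda$. Then $\varphi^\dagger$ holds at the empty heap on a domain of size $\kappa$, by Lemmas~\ref{lem:sound} and~\ref{lem:exists}. The map $\psi\mapsto\lnot\varphi^\dagger$ is computable.

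For (2), note that $\nu(\aleph_0)=\aleph_0$. Given a sentence $\psi$ of second-order arithmetic, let $\varphi$ say that the domain carries a model of the second-order Peano axioms in which $\psi$ fails, and argue in the same way. \qed
\end{proof}

The sentences derivable from a theory $T$ in the calculus of~\cite{ht} are recursively enumerable in $T$. By Tarski's theorem, a theory that yields exactly the pure validities of the integer model with infinite heaps is therefore not definable in second-order arithmetic. For finite heaps, in contrast, validity reduces to first-order arithmetic. The wand is responsible for this gap. Without it, pure formulae translate into the monadic theory of one unary function, which is decidable on countable domains~\cite{rabin}.

\section{Conclusion}

At roomy heaps, one record field and the magic wand give full second-order logic on every tame class of domains. Beyond those classes the two semantics can differ: $\FL$ always falls short, whereas $\All$ does not if $V=L$.

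Three cases remain open. We do not know whether Theorem~\ref{thm:L} holds in ZFC alone. We have not treated heaps that are not roomy, where making room may destroy the information to be examined. Nor have we treated finite domains. There a fixed formula can be evaluated in space $O(n\log n)$, so equivalence with SO would put the polynomial hierarchy within that bound.

\appendix

\section{Definable Operations on Heaps}
\label{app:tools}

\begin{proof}[of Lemma~\ref{lem:tools}]
None of the witnesses constructed below creates an infinite chain in a heap that has none. So the arguments apply to both semantics.

(1) Let $C$ say that $u$ is allocated and that every target other than $v$ is allocated. Consider the cells on the forward path from $u$, up to the first with target $v$ if there is one. Any subheap satisfying $C$ contains these cells, and if there is such a subheap, these cells alone satisfy $C$. So $u\prec v$ is expressed by
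$$\top*\bigl(C\land\lnot(\lnot\top^**C)\land\exists w.\,w\pt v\bigr).$$

(2) Take $(\forall u,v.\,u\pt v\to\theta)*((\forall u,v.\,u\pt v\to\lnot\theta)\land B)$.

(3) Let $J_p$ say that all targets equal $p$ and that $p$ is unallocated. Take $J_p\sept(C\land B)$, where $C$ says that every target other than $p$ is allocated and that every child of $p$ has a child.

(4) Delete the cells whose target is not $z$. Then ask for an injective extension, with $z$ outside its field, after which every element other than $z$ is a child or a grandchild of $z$. If $Z$ is the set of children of $z$, this is possible iff $D\setminus(Z\cup\{z\})$ injects into $Z$, that is, iff $|Z|=\kappa$. A heap is roomy iff some isolated $z$ satisfies
$$J_z\sept(\f{Big}(z)\land\text{all children of $z$ are childless}).$$

(5) Let $M$ say that the heap is a matching with $x,y$ outside its field. Put
$$\f{Card}(x,y):=\f{Del}_{v\notin\{x,y\}}\bigl(M\sept(K_1\land\f{Del}_{v=x}(M\sept K_2))\bigr).$$
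Here $K_1$ says that each child of $x$ has exactly one child, and that every source is a child of $y$, or a child or grandchild of $x$. The formula $K_2$ says that each child of $y$ has exactly one child and exactly one grandchild, and that every source reaches $y$ in at most three steps.

Let $X,Y$ be the sets of children of $x,y$. By $K_1$, the first matching gives each element of $X$ one new child and does nothing else. Roominess makes this possible. Let $g$ be the second matching, and suppose that $K_2$ holds. Each $b\in Y$ has a child $a$, necessarily through $g$. This $a$ has a child, which cannot come from the matching $g$, so $a\in X$. Conversely, the new child of each $a\in X$ reaches $y$ in at most three steps, and $g(a)\neq y$, so $g(a)\in Y$. Thus $g$ restricts to a bijection from $X$ to $Y$. Any such bijection is in turn a witness.

(6) The requirements that $x\neq y$ and that neither be below $x$ or $y$ are expressible by (1). We conjoin the statement that some $p$ outside the two subtrees satisfies
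$$\f{Del}_{u=p\lor v=p}\ \f{Gr}_p\,\bigl(C*(C'\land E(x,y))\bigr).$$
Here $C$ says that every target is allocated or is $p$, and that $x,y$ are not targets. The formula $C'$ says that every source is below $x$ or $y$.

The two initial operations leave $h\dn x\cup h\dn y$ unchanged. Taking this heap as the right-hand part satisfies $C$ and $C'$. Conversely, by $C'$ the right-hand part is contained in it. If it omitted a cell, choose an omitted cell nearest to $x$ or $y$. That cell lies in the left-hand part. Its target is $x$ or $y$, or else is unallocated in that part and different from $p$. Either case contradicts $C$. \qed
\end{proof}

\section{Arbitrary Signatures}
\label{app:sig}

\begin{proof}[of Lemma~\ref{lem:sig}]
To \emph{prune} a tree is to remove every non-root node that has exactly three children in it, together with everything below that node. By hypothesis there is a pure formula $E(x,y)$ which says, at roomy heaps with $\kappa\in K$, that the pruned subtrees at $x$ and $y$ are isomorphic. We use the encoding of Section~\ref{sec:enc} with this $E$ and with $N=\top$. By Lemma~\ref{lem:sound}, it suffices to give a formula $S$ for which $\f{Ext}(\f{Chk})$ holds at every roomy $h$.

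\medskip\noindent\emph{The heap.}
Choose the parameters, and an injection $\alpha:D\to\kappa^+\setminus\{0\}$ with $\alpha(r_i)=i+1$. Choose $\star<\kappa^+$ above its range, such that no subtree of $h_0$ prunes to $W_\star$. Start with $h_0$, the parameters, and copies of $W_\star$ rooted at $q$ and $q'$. In each of $\omega$ rounds, do the following for the elements present at the start of the round.
\begin{itemize}
\item Give a new child, its tag, to each element $d\notin\{r_0,\dots,r_m\}$ that has no tag yet. Attach two trees to the tag. One is a copy of $W_{\alpha(d)}$. The other is a copy of $W_\star$ if $d\in\fld(h)\cup\{p\}$, and of $W_{\alpha(d)}$ otherwise.
\item For each $k$-tuple $\vec d$ not yet treated and each $0\le i\le m$, give $r_i$ a new child, a switch. Attach to it one copy of $W_\star$, and $2^j$ copies of $W_{\alpha(d_j)}$ for $1\le j\le k$.
\end{itemize}
The initial step and each round use exactly $\kappa$ new nodes. We can therefore arrange that every isolated element of $h$ other than the parameters is eventually used. Let $G$ be the resulting heap, let $g_1=G\dn q$, and let $g_2=G\setminus(h_0\cup g_1)$.

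\medskip\noindent\emph{The markers.}
The trees at $q$, $q'$ and $r_0$ have size $\kappa$, and any two subtrees together miss one of them. So $E$ is only evaluated at roomy heaps, where it has its intended meaning.

In $G$, a tag has exactly three children, counting its own tag. A switch has at least four. A node of a copy of some $W_\beta$ has one child or $\kappa$ children. Hence pruning the subtree at such a node gives back its subtree in $W_\beta$. Pruning the subtree at a tag gives a root with two children.

It follows that the markers are exactly the roots of the copies of $W_\star$ other than $q'$. Indeed, the elements of $\fld(h)\cup\{p\}$, the $r_i$ and the switches have such a root below them, and no other node prunes to $W_\star$. Every source of $g_2$ is below $q'$, or is equal to or below a switch or the tag of an element of $\fld(h)\cup\{p\}$. These switches and tags are marked. Thus $A_1$, $A_2$ and $C_2$ hold, and $C_1$ holds by the choice of $\star$.

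\medskip\noindent\emph{The switches.}
Let $\f{Lab}(w,u)$ now say that $w\pt t\pt u$ for some $t$ that lies outside the field of $\f{Old}$ and has exactly three children, and that $w$ has more than three children and is not a marker. In $G^-$ this picks the copies of $W_{\alpha(u)}$ at the tag of $u$. Put
\begin{align*}
\f{Names}(v,u):={}&\exists w.(\f{Lab}(w,u)\land v\approx w)\\
&\lor\bigvee_{i\le m}(u=r_i\land\text{the pruned subtree at $v$ has rank }i+1).
\end{align*}
The rank conditions are first-order. Define $S$ from $\f{Names}$ as before.

Let $v$ be a child of the switch $s$ for $\vec d$. If $\f{Names}(v,u)$ holds in $G^-$, then $v$ is the root of a copy of $W_{\alpha(u)}$. In particular the tag of $s$ names nothing, since its pruned subtree has a root with two children and has rank greater than $m+1$.

Conversely, let $v$ be the root of one of the copies of $W_{\alpha(d_j)}$. If $d_j$ is some $r_i$, the second disjunct applies. Otherwise let $w$ satisfy $\f{Lab}(w,d_j)$. In $G^-$ the only ancestor of $v$ is $s$. The ancestors of $w$ are the tag of $d_j$ and elements that were present before $s$ was created. So $v$ and $w$ are distinct and neither is below the other, and $v\approx w$.

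Thus $s$ has $\sum_{j:d_j=u}2^j$ children that name $u$, and it stands for $\vec d$ alone. Every tuple in $D^k$ is treated in some round, and $r_0$ has $\kappa$ children. Hence $\f{Chk}$ holds. \qed
\end{proof}

\end{document}
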